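\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mul}{mul}

\begin{document}
\setlength{\parskip}{2mm}
\setlength{\parindent}{0pt}

\title{Competing With Finite-State Policies:\\ The Optimal Logarithmic Exponent}
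\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adversarial bandits in which regret is measured against a fixed set of finite-state policies. Feige, Koren and Tennenholtz placed the minimax regret between $T/\log^{3/2}T$ and roughly $T/\log^{1/4}T$, and left the gap open. We show that the best exponent of the logarithm valid for every finite set of such policies is exactly $1$. Our main result is an oblivious adversary that forces regret $T/(\log T)^{1+O(1/S)}$ against policies with $S$ states, where $S$ does not grow with $T$. In particular, the known lower bound is not tight for $160$ states. We complement this with an explicit algorithm whose regret is $O(T/\log T)$ for every fixed number of states.
\end{abstract}

\section{Introduction}

A fixed action is a weak benchmark for a bandit algorithm. Even a rule as simple as ``repeat the last action if it paid well, and otherwise try the next one'' can earn far more than any single action. It is natural to ask for an algorithm that does nearly as well as the best of several such \emph{policies}, each a finite-state machine driven by the rewards it collects.

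Under full information this is easy. Every policy can be simulated and treated as an expert \citep{PLG}, and comparison with finite-state machines is a classical theme of universal prediction \citep{FMG92}. Bandit feedback is also manageable if the advice of every policy is supplied on each round \citep{ACFS02}. The trouble begins when the learner must compute that advice. After one deviation from a policy, the learner has missed a reward and no longer knows the policy's state. It can guess the state and proceed, but it is never told whether the guess was right.

Feige, Koren and Tennenholtz \citep{FKT17} formulated this problem and proved that its minimax regret is barely sublinear. For $k$ policies with $S$ states they gave an algorithm with regret $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$. Adapting the multi-scale random walk of \citep{DDKP14}, they proved a lower bound of $\Omega(T/\log^{3/2}T)$ for three policies with three states. They closed the gap only in a two-armed abstraction of the problem, with restrictions on both the learner and the adversary. We know of no published improvement of either general bound.

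We determine for which $\alpha$ one can guarantee regret $C(k,S)\,T/\log^\alpha T$ against every finite set of finite-state policies. The answer is $\alpha\le1$, so neither of the known exponents is the right one. The harder half is the lower bound, because the number of states must stay fixed as $T$ grows and all rewards must be chosen in advance. For an individual value of $S$ our results confine the exponent to an interval of length $O(1/S)$. They do not identify it exactly.

Here is an informal account of the lower bound. Suppose that several reward sequences, or \emph{threads}, share a common noise that fluctuates at each of $L=\log_2T$ time scales. Boundedness allows noise of size $L^{-1/2}$ per scale. When the learner moves between two threads whose heights differ by $\epsilon$, each scale changes the log-likelihood ratio by about $\epsilon\sqrt L$. Adding these contributions in absolute value gives the condition $\epsilon\lesssim L^{-3/2}$ of \citep{FKT17}. We make the contributions telescope instead. The heights are the vertical coordinates of a regular polygon, which is rotated by the common noise. This helps only if the rotation is invisible, and with finitely many vertices it shows up in high moments of the heights. That signal is only polynomially small in $L$, while the learner has exponentially many samples. Our main technical step is to cancel it \emph{exactly}, by perturbing the law of rare jumps of the polygon.

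Section~\ref{sec:minimax} defines the game and states the results. Section~\ref{sec:threads} constructs the adversary, and Section~\ref{sec:upper} presents the algorithm. Proofs are in the Appendix.

\section{Minimax Regret and the Optimal Exponent}
\label{sec:minimax}

There are $T$ rounds and a set $[n]=\{1,\dots,n\}$ of actions. Before play begins, the adversary fixes reward functions $r_1,\dots,r_T:[n]\to[0,1]$. On round $t$ the learner picks an action $A_t$, possibly at random, and observes only $r_t(A_t)$.

\begin{definition}[\citep{FKT17}]
A \emph{policy with $S$ states} consists of an initial state in $[S]$, an action map $[S]\to[n]$, and a transition map $[S]\times[0,1]\to[S]$ whose second argument is the reward just received. It is \emph{reactive} if its next action is a function of that reward alone. A reactive policy needs at most $n$ states.
\end{definition}

Let $A^\pi_t$ be the action of policy $\pi$ on round $t$ when it is followed from the start. The regret against a set $\Pi$ of policies, known to the learner, is
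$$\max_{\pi\in\Pi}\sum_{t=1}^T r_t(A^\pi_t)-\E\sum_{t=1}^T r_t(A_t).$$
Write $\Val_T(\Pi)$ for its minimax value, and $\Val_T(k,S)$ for the supremum of $\Val_T(\Pi)$ over sets of at most $k$ policies with at most $S$ states each. Our main result is the following.

\begin{theorem}
\label{thm:lower}
Let $D\ge1$ be an integer and $S=48D+16$. There are a constant $c_D>0$ and a set $\Pi$ of $S$ reactive policies over $S$ actions such that, for all sufficiently large $T$,
$$\Val_T(\Pi)\ \ge\ c_D\,\frac{T}{(\log T)^{1+1/D}}.$$
\end{theorem}

The set $\Pi$ does not depend on $T$, and its members differ only in their first action. The second result goes in the other direction.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ such that $\Val_T(k,S)\le C\,kS\,T/\log T$ for all $k$, $S$ and $T\ge2$.
\end{theorem}

\begin{corollary}
The bound $\Val_T(k,S)=O_{k,S}(T/\log^\alpha T)$ holds for all $k$ and $S$ if and only if $\alpha\le1$.
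\end{corollary}

Table~\ref{tab:rates} compares the bounds. Its last row uses $D=\lfloor(S-16)/48\rfloor\ge S/112$.

\begin{table}[ht]
\centering
\begin{tabular}{l c c}
 & Lower bound & Upper bound\\ \hline
Feige, Koren and Tennenholtz & $T/(\log T)^{3/2}$ & $T\log\log T/(\log T)^{1/4}$\\ \hline
Theorems~\ref{thm:lower} and~\ref{thm:upper} & $T/(\log T)^{1+112/S}$ & $T/\log T$\\
\end{tabular}
\caption{Bounds on $\Val_T(S,S)$ for fixed $S\ge64$, up to factors depending on $S$.}
\label{tab:rates}
\end{table}

\begin{example}[A fixed machine]
With $D=3$, a single reactive rule on $160$ actions, with an unknown first action, forces regret $\Omega(T/\log^{4/3}T)$.
\end{example}

\begin{example}[Slowly growing machines]
If $S=S(T)$ tends to infinity, however slowly, and $S=(\log T)^{o(1)}$, then $\Val_T(S,S)=T/(\log T)^{1+o(1)}$.
\end{example}

\section{Competing with Hidden Threads}
\label{sec:threads}

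This section proves Theorem~\ref{thm:lower}. Fix $D$ and put
$$d=6D+1,\qquad m=24D+8,\qquad L=\lfloor\log_2T\rfloor .$$
In this section and its proofs, implicit constants depend only on $D$. We take $\lambda>0$ sufficiently small in terms of $D$, then $L$ sufficiently large, and set
\begin{equation}
\label{eq:params}
q=\frac\lambda L,\qquad a=K_*=\frac{\lambda}{\sqrt L},\qquad \kappa=\Big(\frac{\lambda^2}{L}\Big)^{1/D},\qquad \gamma_\ell=\lambda a(1-q)^{2\ell}.
\end{equation}

\subsection{Threads and Switches}

In the \emph{thread game}, the adversary draws a real array $v_t(x)$, for $t\le2^L$ and $x\in[m]$, together with a thread $x^*\in[m]$. The learner occupies a hidden thread $X_t$, with $X_0$ uniform. On each round it either stays or switches, and it must switch on round $1$. A switch moves the thread according to the stochastic matrix
$$R=\frac{2J-I}{2m-1},$$
where $J$ is the all-ones matrix. The learner then observes $v_t(X_t)$. As in \citep{FKT17}, such a game can be embedded in the policy problem by letting each reward point to the next action.

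\begin{lemma}
\label{lem:embed}
There is a set $\Pi$ of $2m$ reactive policies over $2m$ actions with the following property. If some distribution of $(v,x^*)$ forces
$$\E\sum_{t\le 2^L}\big[\sin(K_*v_t(x^*))-\sin(K_*v_t(X_t))\big]\ge\Delta$$
for every learner in the thread game, then $\Val_T(\Pi)\ge\Delta/4$.
\end{lemma}

\subsection{An Algebra That Hides the State}

The array will be generated on a binary tree whose nodes carry hidden states. The state space is
$$\Omega=\big\{\omega\in(\reals/2\pi\mathbb Z)^m:\ \omega_1,\dots,\omega_m\text{ are the vertices of a regular $m$-gon, in any order}\big\},$$
with uniform probability measure $\mu$. We write $\omega+a$ for the rotation of $\omega$ by $a$. In state $\omega$, the height of thread $x$ will be roughly proportional to $\sin\omega_x$.

The law of the observations on a block of rounds is a matrix indexed by the entry and exit threads, and consecutive blocks multiply, as in observable operator models \citep{Jaeger00}. We need spaces of such matrices that are closed under products and whose entries sum to a quantity independent of $\omega$.

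Let $e_s(\theta)=e^{\ii s\theta}$, let $\cT_N$ be the complex span of $\{e_s:|s|\le N\}$, and let $\avg f$ be the mean of $f$ over the circle. For small $z=(z_0,z_1,z_2)\in\CC^3$ define
\begin{align*}
\psi_j(\theta)&=\big(1-\kappa e^{\ii(\theta+z_j)}\big)\big(1-\kappa e^{-\ii(\theta+z_j)}\big),\\
Q(\theta)&=\prod_{j=0}^2\big(1-\kappa^De^{\ii D(\theta+z_j)}\big)^2\big(1-\kappa^De^{-\ii D(\theta+z_j)}\big)^2 .
\end{align*}
Then $Q=1+O(\kappa^D)$ and $Q/(\psi_0\psi_1\psi_2)^2\in\cT_{6D-6}$. Put
$$\cA_j=\psi_j\cT_d/Q,\qquad \cB_j=\cT_2/\psi_j .$$
Both spaces contain the constants. We regard all these objects as holomorphic functions of $(\kappa,z)$ near the \emph{origin} $(0,0)\in\CC^4$.

The regular polygon integrates products from $\cA_j\cB_l$ almost exactly. A small complex displacement turns it into an exact equal-weight quadrature rule, in the spirit of averaging sets \citep{SZ84}.

\begin{lemma}
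\label{lem:quad}
Near the origin there are points $\vartheta_x(\omega)=\omega_x+O(|\kappa|^D)$ such that
$$\frac1m\sum_{x=1}^m A(\vartheta_x)B(\vartheta_x)=\avg{AB}\qquad\text{for all }A\in\cA_j,\ B\in\cB_l,\ j,l\in\{0,1,2\}.$$
They are holomorphic in $(\kappa,z)$, continuous in $\omega$, and equivariant under permutations of the threads. Conjugating $(\kappa,z)$ conjugates $\vartheta$.
\end{lemma}

Write $[f]$ for the vector $(f(\vartheta_x))_{x\in[m]}$, viewed as a function of $\omega$.

\begin{definition}
For $j<l$, let $U_{jl}=(\psi_j/\psi_l)/\avg{\psi_j/\psi_l}$. The space $\cM_{jl}(z)$ is the span, with constant complex coefficients, of the matrix-valued functions
$$\diag[U_{jl}]\qquad\text{and}\qquad [A][B]^{\mathsf T}\quad(A\in\cA_j,\ B\in\cB_l).$$
\end{definition}

\begin{lemma}
\label{lem:algebra}
If $M\in\cM_{jl}(z)$, then $RM\in\cM_{jl}(z)$, and $\one^{\mathsf T}M\one$ does not depend on $\omega$. Moreover, $\cM_{01}(z)\,\cM_{12}(z)\subset\cM_{02}(z)$.
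\end{lemma}

The function $U_{jl}-1$ vanishes when $\kappa=0$ or $z_j=z_l$. Dividing by these factors gives
\begin{equation}
\label{eq:U}
U_{jl}=1+\tau u,\qquad \tau=2\kappa(z_j-z_l),
\end{equation}
where $u\in\cB_l$ has mean zero, is holomorphic in $(\kappa,z_j,z_l)$, and equals $\sin\theta$ at the origin.

\subsection{Exact Transport}

Operators on scalar functions of $\omega$ act on matrices entry by entry. For complex $c$ with $|c|\le a$, the operator
$$P_cf(\omega)=\tfrac12(1+c/a)\,f(\omega+a)+\tfrac12(1-c/a)\,f(\omega-a)$$
approximates rotation by the complex angle $c$. It carries one of our spaces close to another. The next lemma, which is the core of the construction, makes this exact by adding jumps whose law is nearly uniform.

\begin{lemma}
\label{lem:transport}
Let $j<l$ and $j'<l'$. Suppose that $c$ and the coordinates of $z,z'$ have modulus at most $a$, and that
$$z'_{j'}=(1-q)z_j+c,\qquad z'_{l'}=(1-q)z_l+c .$$
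There is a function $g:\Omega^2\to\CC$, holomorphic in the free coordinates of $(z,z',c)$, with $|g|=O(\lambda q)$, such that the operator
$$\Phi f(\omega)=(1-q)P_cf(\omega)+\int\big(q+g(\omega,\omega')\big)f(\omega')\,\mu(d\omega')$$
fixes constants, maps $\cM_{jl}(z)$ into $\cM_{j'l'}(z')$, and maps the generator $\diag[U_{jl}]$ of the first space to the corresponding generator of the second.
\end{lemma}

\subsection{The Adversary}

Let $\nu$ be the probability density proportional to $\int_{\xi-1}^{\xi+1}s^{-4}\sin^4(s/4)\,ds$. It is even, satisfies $\nu(\xi)\asymp(1+|\xi|)^{-4}$, and its Fourier transform $\hat\nu(K)=\int e^{\ii K\xi}\nu(\xi)\,d\xi$ vanishes outside $[-1,1]$. Define
$$\cM^{(\ell)}(K)=\cM_{02}\big(\ii\gamma_\ell(K,0,-K)\big).$$
Given a level $\ell$ and frequencies $K_1,K_2$, put $\gamma=(1-q)\gamma_\ell$ and
$$z^*=\ii\gamma\,(K_1+K_2,\ K_2-K_1,\ -K_1-K_2).$$
Lemma~\ref{lem:transport} supplies three operators, depending on $(K_1,K_2)$:
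\begin{equation}
\label{eq:three}
\begin{aligned}
\Phi_1&:\cM^{(\ell)}(K_1)\to\cM_{01}(z^*), & c_1&=\ii\gamma K_2,\\
\Phi_2&:\cM^{(\ell)}(K_2)\to\cM_{12}(z^*), & c_2&=-\ii\gamma K_1,\\
\Phi_3&:\cM_{02}(z^*)\to\cM^{(\ell+1)}(K_1+K_2),\qquad & c_3&=0.
\end{aligned}
\end{equation}
These complex operators come from real random experiments.

\begin{lemma}
\label{lem:kernels}
The operators in \eqref{eq:three} can be chosen so that, for each $i$, there is a Markov kernel $\mathsf Q_i$ from $\omega\in\Omega$ to $(\omega',\xi_1,\xi_2)\in\Omega\times\reals^2$ with
$$\E\big[e^{\ii(K_1\xi_1+K_2\xi_2)}f(\omega')\big]=\hat\nu(K_1)\hat\nu(K_2)\,\Phi_if(\omega).$$
Under $\mathsf Q_i$, the pair $(\xi_1,\xi_2)$ has law $\nu\otimes\nu$. The state makes a fair step $\pm a$ with probability $1-q$ and jumps with probability $q$. The joint law is within a factor $1+O(\lambda)$ of
$$\big(\tfrac{1-q}2\delta_{\omega+a}+\tfrac{1-q}2\delta_{\omega-a}+q\mu\big)\otimes\nu\otimes\nu .$$
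Further, with $z=\ii\gamma_0(K,0,-K)$, the function $K\mapsto\hat\nu(K)\,U_{02}(\vartheta_x(\omega))$ is the Fourier transform of a probability density $\nu_{x,\omega}=(1+O(\kappa))\nu$.
\end{lemma}

A \emph{block of level $\ell$ in state $\omega$} is a random array with $2^\ell$ rounds. At level $0$, the threads receive independent values with densities $\nu_{x,\omega}$. A block of level $\ell+1$ is generated as follows.
\begin{enumerate}
\item Apply $\mathsf Q_3$ to $\omega$, obtaining a state $\omega^*$. Apply $\mathsf Q_1$ and $\mathsf Q_2$ independently to $\omega^*$, obtaining $\omega^1$ and $\omega^2$. Let $(\xi_1,\xi_2)$ be the sum of the three pairs of shifts drawn.
\item Generate independent blocks of level $\ell$ in states $\omega^1$ and $\omega^2$. Add $\xi_i$ to every entry of the $i$th block, and concatenate the two.
\end{enumerate}
The adversary uses a block of level $L$ in an arbitrary fixed state $\omega$, and takes $x^*$ to maximize $\sin\omega_x$.

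Fix a block and a set of rounds on which to switch. Let $p(y;\omega)_{xx'}$ be the joint density of observing the sequence $y$ and ending on thread $x'$, having entered on thread $x$.

\begin{lemma}
\label{lem:hide}
For a block of level $\ell$ and $\chi\in\reals^{2^\ell}$, put $K=\sum_t\chi_t$. The transform $\int e^{\ii\langle\chi,y\rangle}p(y;\cdot)\,dy$ vanishes if $|K|>2$, and otherwise belongs to $\cM^{(\ell)}(K)$. If there are no switches, it is a multiple of $\diag[U_{02}]$. In particular, $\bar p(y)=\one^{\mathsf T}p(y;\omega)\one$ does not depend on $\omega$.
\end{lemma}

Thus no experiment that enters a block on a uniformly random thread reveals anything about the state of that block. This lets us control the learner's posterior for \emph{every} observation, however unlikely.

\begin{lemma}
\label{lem:ratio}
For a block of level at most $L$ with at least one switch, any two entries in the same row of $p(y;\omega)$ are within a factor $4$ of each other, for all $y$ and $\omega$.
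\end{lemma}

The learner therefore spends a constant fraction of its time on low threads. It loses order $\kappa\gamma_0K_*$ per round, which is of order $L^{-1-1/D}$ for fixed $\lambda$. The computation is in the Appendix. The exact exponent for a given number of states, for instance $S=3$, remains an open question.

\section{Competing with Arbitrary Finite-State Policies}
\label{sec:upper}

Fix $k$ policies with $S$ states and put $W=kS$. Constants in this section are absolute, and its notation is independent of Section~\ref{sec:threads}. Call $\epsilon$ \emph{attainable at horizon $B$} if some algorithm has regret at most $\epsilon B$ over $B$ rounds against each of the policies \emph{started in any state}. Theorem~\ref{thm:upper} follows by iterating one improvement step.

\begin{lemma}
\label{lem:improve}
If $\epsilon\in(0,1]$ is attainable at horizon $B$ and $M\ge12$, then $\frac{63}{64}\epsilon+C_1W/\log M$ is attainable at horizon $BM$, where $C_1$ is an absolute constant.
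\end{lemma}

The idea is a dichotomy. If the given algorithm beats its guarantee, there is nothing to do. Otherwise its reward plus $\epsilon$ is a good estimate of the comparator's reward, and the recent past can be used to test guesses of the comparator's state.

Divide time into $M$ slots of $B$ rounds, and let $y_t$ be the learner's average reward in slot $t$. Put
$$H=\lfloor M/6\rfloor,\qquad h=\sum_{u=1}^H\frac1u,\qquad \rho=\frac1{4h},\qquad p_u=\prod_{j=1}^u\Big(1-\frac\rho j\Big)\in[3/4,1]\quad(0\le u\le H).$$
Draw i.i.d.\ lengths $\Lambda_s\in\{0,\dots,H\}$, $s\in\mathbb Z$, with $\Prob(\Lambda_s\ge u)=\rho/u$ for $1\le u\le H$. Slot $t$ is \emph{free}, written $F_t=1$, if $\Lambda_{t-u}<u$ for all $u\ge1$. The free slots form a discrete random cutout set \citep{Mandelbrot72}.

After each free slot $s$ with $H<s\le M-H$, the next $\Lambda_s$ slots form an \emph{excursion}. Excursions are disjoint and contain no free slot. In every slot outside the excursions, the learner runs a fresh copy of the given algorithm. During the excursion after $s$, it uses the targets
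$$b_u=\frac{F_{s-u}}{p_u}\,(y_{s-u}+\epsilon)-\frac\epsilon2$$
and makes up to $W$ successive \emph{attempts}. An attempt guesses a policy and its current state uniformly at random, as in \citep{FKT17}, and follows that policy. An attempt begun in slot $s+j$ is abandoned after the first slot $s+j'$ for which
$$\sum_{u=j}^{j'}\frac{b_u-y_{s+u}}{u}>4C_0+1 .$$
Here $C_0$ is the constant of Lemma~\ref{lem:fluct} in the Appendix. If $W$ attempts are abandoned, the learner runs the given algorithm in each remaining slot of the excursion. We have not tried to optimize the dependence on $k$ and $S$.

\newpage
\appendix

\section{Proofs}

We use two elementary facts repeatedly.

\emph{(F1) Perturbation.} Suppose finitely many functions depend holomorphically on $(\kappa,z)$ and are linearly independent at the origin. Near the origin they have bounded holomorphic dual functions with respect to integration: take their complex conjugates at the origin and invert the matrix of pairings. Coefficients in such a basis are therefore bounded by a constant times the supremum norm. Likewise, a holomorphic family of linear maps between finite-dimensional spaces that is onto at the origin has a bounded holomorphic right inverse nearby.

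\emph{(F2) Multipliers.} Let $G$ be holomorphic and bounded by $\delta$ on the polydisc of radius $3$ in $\CC$ or $\CC^2$. On real arguments of modulus at most $2$, it agrees with the Fourier transform of a function bounded by $O(\delta)\prod_i(1+|\xi_i|)^{-10}$. To see this, multiply by a smooth cutoff, use Cauchy's estimates, and integrate by parts. Since $\nu(\xi-s)=O((1+|s|)^4)\,\nu(\xi)$, the product $G\prod_i\hat\nu(K_i)$ is the transform of a function bounded by $O(\delta)\prod_i\nu(\xi_i)$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:embed}}]
Give each thread two \emph{tracks}. On each round, independently, match the $n=2m$ tracks to the $n$ actions uniformly at random. Given $v$, draw independent bits $\beta_t(x)$ with means $(1+\sin(K_*v_t(x)))/2$. An action matched on round $t$ to a track of thread $x$ has reward $\beta_t(x)/2+i/(4n)$, where the \emph{pointer} $i\in[n]$ is the action matched to the same track on round $t+1$. After round $2^L$ all bits are zero. The policies decode the pointer and play it, and there is one policy for each first action. One of them follows a track of $x^*$ throughout.

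The pointers seen by any learner are i.i.d.\ uniform, so they contribute equally in expectation to the learner and to that policy. Playing the pointer keeps the track. Any other action leads to a uniformly random other track, which moves the thread by $R$. The first track is uniform, and $R$ preserves the uniform distribution. A learner in the thread game can therefore simulate the policy learner, generating the bits and pointers itself. The expected regret is at least $\Delta/4$, and some realization of the rewards attains this value.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:quad}}]
Let $N=12D+3$, so that $m>2N$. All the products $AB$ lie in $\cT_N/Q^2$. Near the origin this space is spanned by $1$ and the functions $e_s/Q^2$ with $1\le|s|\le N$. Seek $\vartheta_x=\omega_x+f(\omega_x)$, where $f=\sum_{1\le|s|\le N}f_se_s$ solves
$$\frac1m\sum_x(e_s/Q^2)\big(\omega_x+f(\omega_x)\big)=\avg{e_s/Q^2},\qquad 1\le|s|\le N .$$
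When $\kappa=0$, the choice $f=0$ is a solution, and the linearized left side is $\ii s f_{-s}$, which is invertible. In general the error at $f=0$ is $O(|\kappa|^D)$. The holomorphic implicit function theorem gives a unique small solution, of size $O(|\kappa|^D)$, uniformly over the compact set $\Omega$. Uniqueness gives both symmetries.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:algebra}}]
By Lemma~\ref{lem:quad}, the quantities $\one^{\mathsf T}[A]$, $\one^{\mathsf T}[B]$ and $[B]^{\mathsf T}[A]$ are constant. Also $1\in\cA_j$ and $U_{jl}\in\cB_l$. This gives closure under left multiplication by $J$, hence by $R$, and constancy of $\one^{\mathsf T}M\one$. It also handles the product of two rank-one generators. For the other products, note that $U_{01}U_{12}$ is a multiple of $U_{02}$, that $U_{01}\cA_1=\cA_0$, and that $\cB_1U_{12}=\cB_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:transport}}]
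Write $\cA=\cA_j$, $\cB=\cB_l$ and $U=1+\tau u$, and use primes for the target objects, so that $\tau'=(1-q)\tau$. A superscript $\circ$ denotes the subspace of functions with mean zero. Put
$$\eta=\kappa^D+a^2+qa\le3\lambda q,\qquad \Phi_0f=(1-q)P_cf+q\int f\,d\mu .$$
For $f$ bounded and holomorphic in a fixed strip, Taylor's formula gives $P_cf=f(\cdot+c)+O(a^2)$. We first prescribe images for vectors and for matrices, and then realize both by one scalar kernel.

\emph{Step 1: vectors.} Since $Q/(\psi_j\psi_l^2)\in\cT_{d-4}$, there is a chain of spaces
\begin{equation}
\label{eq:chain}
\mathrm{span}\{1,u\}\ \subset\ \cB\ \subset\ \cB\cB=\cT_4/\psi_l^2\ \subset\ \cA\ \subset\ \cA\cB=\psi_j\cT_{d+2}/(Q\psi_l).
\end{equation}
Take the basis consisting of $1$, $u$, and the following functions with their means subtracted:
$$\frac{\cos}{\psi_l},\qquad \frac{e_{\pm2}}{\psi_l},\qquad \frac{e_{\pm3}}{\psi_l^2},\ \frac{e_{\pm4}}{\psi_l^2},\qquad \frac{\psi_je_s}{Q}\ \ (5\le|s|\le d),\qquad \frac{\psi_je_s}{Q\psi_l}\ \ (d<|s|\le d+2).$$
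These are independent at the origin. By a dimension count, each space in \eqref{eq:chain} is spanned by an initial segment of the list.

Define a linear map $f\mapsto f^\sharp$ as follows. Put $1^\sharp=1$ and $u^\sharp=u'$. In each other basis function, translate the factor $\cos$ or $e_s$ by $c$, replace $\psi_j,\psi_l,Q$ by the target versions, and subtract the mean. This map sends each space in \eqref{eq:chain} into its primed version and preserves means. The hypothesis on $z'$, together with $Q,Q'=1+O(\kappa^D)$, gives $f^\sharp=f(\cdot+c)+O(\eta)$ on the basis. Set
$$t_1f=(1-q)f^\sharp+q\avg f .$$

\emph{Step 2: matrices.} View $C\in\cA^\circ\otimes\cB^\circ$ as a function of two angles, and put $[C]_{xx'}=C(\vartheta_x,\vartheta_{x'})$ and $(\mul C)(\theta)=C(\theta,\theta)$. The matrix $[C]$ has zero row and column sums, and its diagonal is $[\mul C]$. Write $C^\sharp$ for the image under $\sharp\otimes\sharp$. Let $P^\perp=I-J/m$ and
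$$E'=P^\perp\diag[U']'P^\perp\in\cM_{j'l'}(z').$$
The diagonal of $E'$ is $[w']'$, where $w'=(1-2/m)U'+1/m\in\cB'$. Note that $w'=1-1/m+O(a)$. Put $b(C)=qm\avg{\mul C}/(m-1)$ and consider the defect
$$\delta(C)=t_1(\mul C)-(1-q)\mul(C^\sharp)-b(C)\,w'\ \in\ \cA'\cB' .$$
Both $(\mul C)^\sharp$ and $\mul(C^\sharp)$ equal $(\mul C)(\cdot+c)+O(\eta)$ for bounded $C$. Hence $\delta(C)=O(\eta)$. If $C\in\cB^\circ\otimes\cB^\circ$, then $\delta(C)\in\cB'\cB'$. If in addition $C$ is antisymmetric, then $\delta(C)=0$.

From the basis of Step 1, form a basis of $\cA^\circ\otimes\cB^\circ$ with three kinds of elements: symmetrized products in $\cB^\circ\otimes\cB^\circ$, antisymmetrized products in $\cB^\circ\otimes\cB^\circ$, and the remaining products. The maps
$$\mul:\mathrm{Sym}^2(\cB'^\circ)\to\cB'\cB',\qquad \mul:\cA'^\circ\otimes\cB'^\circ\to\cA'\cB'$$
are onto at the origin. Indeed, for $N\ge2$, every integer of modulus at most $N+2$ equals $s+s'$ with $1\le|s|\le N$ and $1\le|s'|\le2$. For each basis element $C$, use (F1) to lift $\delta(C)$, through the first map if $C$ is of the first kind and through the second if it is of the third kind. For the second kind take the lift to be zero. Let $t_2C$ be $(1-q)C^\sharp$ plus this lift. Then $t_2C=(1-q)C^\sharp+O(\eta)$, the map $t_2$ preserves symmetry and antisymmetry on $\cB^\circ\otimes\cB^\circ$, and
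\begin{equation}
\label{eq:diag}
t_1(\mul C)=\mul(t_2C)+b(C)\,w' .
\end{equation}

\emph{Step 3: one kernel.} Let $V_0=\one^\perp\subset\CC^m$. Let $V_+$ and $V_-$ be the symmetric and the antisymmetric matrices with zero diagonal and zero row and column sums, and let $H_\pm$ be the orthogonal projections onto them. Under permutations of $[m]$, the spaces $V_0,V_+,V_-$ are nontrivial, irreducible and pairwise inequivalent. They correspond to the partitions $(m-1,1)$, $(m-2,2)$ and $(m-2,1,1)$ \citep{Diaconis88}.

The orthogonal complement of $V_+\oplus V_-$ is spanned by the diagonal matrices and the matrices $v\one^{\mathsf T}$ and $\one v^{\mathsf T}$. We therefore have the following fact.
\begin{quote}
$(*)$ A matrix with zero row and column sums that is annihilated by $H_+$ and $H_-$ has the form $P^\perp\Delta P^\perp$ with $\Delta$ diagonal. If its own diagonal also vanishes, it is zero.
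\end{quote}
We require, for the basis elements $f\ne1$ and $C$ above,
\begin{equation}
\label{eq:require}
\Phi[f]=[t_1f]',\qquad \Phi H_+[C]=H_+[t_2C]',\qquad \Phi H_-[C]=H_-[t_2C]' .
\end{equation}
These are identities between equivariant functions with values in $V_0$, $V_+$ and $V_-$. The second reads $0=0$ for $C$ of the antisymmetric kind, and the third does so for the symmetric kind. Discard those equations.

In each of the three remaining families, the functions to which $\Phi$ is applied are linearly independent at the origin. This is clear for the first family. For the others, suppose $H_\pm[C]=0$ at the origin. By $(*)$, the matrix $[C]\pm[C]^{\mathsf T}$ equals $P^\perp\Delta P^\perp$. Evaluate at a polygon with a vertex at $0$, and expand in the matrices $[e_s][e_{s'}]^{\mathsf T}$, with $s,s'$ nonzero residues modulo $m$. The coefficients of $P^\perp\Delta P^\perp$ depend only on $s+s'$. Those of $[C]\pm[C]^{\mathsf T}$ vanish for $d<|s|\le m/2$. Since $m\ge2d+3$, all the coefficients vanish. So $C$ lies in $\cB^\circ\otimes\cB^\circ$ and is a combination of discarded elements, as required.

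An equivariant function with values in $V_0$ or $V_\pm$ has $\mu$-mean zero. By Steps 1 and 2 and $\vartheta,\vartheta'=\omega+O(\kappa^D)$, the operator $\Phi_0$ thus satisfies \eqref{eq:require} up to $O(\eta)$. For each $V\in\{V_0,V_+,V_-\}$, let $\phi_{V,\alpha}$ be the independent functions just described. Let $\phi^*_{V,\alpha}$ be their duals from (F1) for the standard bilinear form; these are equivariant too. Let $\varepsilon_{V,\alpha}=O(\eta)$ be the required image minus $\Phi_0\phi_{V,\alpha}$. Define
$$g(\omega,\omega')=\sum_V\dim V\sum_\alpha\big\langle\varepsilon_{V,\alpha}(\omega),\phi^*_{V,\alpha}(\omega')\big\rangle .$$
The map $\int\phi_{V',\beta}\,(\phi^*_{V,\alpha})^{\mathsf T}d\mu$ from $V$ to $V'$ commutes with permutations. By Schur's lemma it is zero if $V'\ne V$, and, on taking the trace, it is $\delta_{\alpha\beta}I/\dim V$ if $V'=V$. Hence $g$ sends each $\phi_{V,\alpha}$ to $\varepsilon_{V,\alpha}$. It also annihilates constants. So $\Phi1=1$ and \eqref{eq:require} holds exactly. All choices were holomorphic, and $|g|=O(\eta)$.

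\emph{Step 4: conclusion.} The operator $\Phi$ commutes with taking diagonals, row sums, column sums and $H_\pm$. The matrices $\Phi[C]$ and $[t_2C]'+b(C)E'$ both have zero row and column sums. They have the same projections $H_\pm$ by \eqref{eq:require}, and the same diagonal by \eqref{eq:diag}. By $(*)$ they are equal. Next,
$$\Phi[U]=\one+\tau(1-q)[u']'=[U']' .$$
The remaining generators are $[A]\one^{\mathsf T}$ and $\one[B]^{\mathsf T}$. They are mapped into the target space because $t_1\cA\subset\cA'$ and $t_1\cB\subset\cB'$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:kernels}}]
Lemma~\ref{lem:transport} applies for complex $|K_1|,|K_2|<3$, where $|c_i|/a\le3\lambda$. Replacing $(K_1,K_2)$ by $(-\bar K_1,-\bar K_2)$ conjugates $c_i$, the spaces in \eqref{eq:three}, and their diagonal generators. We may therefore average $g(K_1,K_2)$ with $\overline{g(-\bar K_1,-\bar K_2)}$ and keep all conclusions of that lemma. The inverse transform of $\hat\nu(K_1)\hat\nu(K_2)\Phi_i$ is then real.

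By (F2), this inverse transform has density $\frac{1-q}2(1+O(\lambda))\,\nu\otimes\nu$ at each of the points $\omega\pm a$, and density $q(1+O(\lambda))\,\nu\otimes\nu$ with respect to $\mu$. It is thus positive. Since $\Phi_i1=1$, the shifts have law $\nu\otimes\nu$ and the total mass is one. Setting $K_1=K_2=0$ gives the law of the state.

The last assertion follows in the same way from (F2), because $U_{02}=1+O(\kappa)$, with equality to $1$ at $K=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hide}}]
At level $0$ the transform is $\hat\nu(K)\diag[U_{02}]$, multiplied on the left by $R$ if there is a switch. If the two halves of a block have transforms $M_1,M_2$ and total frequencies $K_1,K_2$, then the block has transform
\begin{equation}
\label{eq:rec}
M=\hat\nu(K_1)^3\hat\nu(K_2)^3\;\Phi_3\big[(\Phi_1M_1)(\Phi_2M_2)\big].
\end{equation}
The claims follow by induction from \eqref{eq:three} and Lemmas~\ref{lem:algebra} and~\ref{lem:transport}. All the densities are band-limited, hence continuous, so the identities hold pointwise in $y$.
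\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ratio}}]
The space $\cM_{jl}(z)$ has the basis
$$\diag[\psi_j/\psi_l],\qquad [\psi_je_s/Q]\,[e_{s'}/\psi_l]^{\mathsf T}\quad(|s|\le d,\ |s'|\le2).$$
At $\kappa=0$ these become $I$ and $(e_s(\omega_x)e_{s'}(\omega_{x'}))_{xx'}$, which are linearly independent. Let $\widetilde M$ be the combination of the latter matrices with the same coefficients as $M$. For the transform $M$ of a block, let $\tilde p$ be the inverse transform of $\widetilde M$. It is real, by the conjugation symmetry. We prove the ratio bound for $\tilde p$ first.

\emph{Coefficients are dominated by $\bar p$.} By Lemma~\ref{lem:hide}, every entry of $p(y;\omega)$ lies in $[0,\bar p(y)]$, for every $\omega$. The comparison with $\nu$ in Lemma~\ref{lem:kernels}, applied to $\mathsf Q_3$ or to a leaf, gives
$$\bar p(y-s\one)=O((1+|s|)^8)\,\bar p(y).$$
By (F1), each coefficient of $M$ is an integral of its entries against bounded holomorphic functions of $K$. By (F2), its inverse transform is at most a constant times
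\begin{equation}
\label{eq:coef}
\int(1+|s|)^{-10}\,\bar p(y-s\one)\,ds=O(\bar p(y)).
\end{equation}
The two bases differ by $O(\kappa)$, so the same argument gives
\begin{equation}
\label{eq:close}
\tilde p(y;\omega)=p(y;\omega)+O(\kappa)\,\bar p(y).
\end{equation}

\emph{One level.} On basis elements, the operators in \eqref{eq:three} satisfy $\widetilde{\Phi_iM}=P_{c_i}\widetilde M+O(q)$. Indeed, $\Phi_i$ rotates a basis element by $c_i$ up to $O(q)$. The result is, up to $O(q)$, the corresponding target basis element, multiplied by $e^{\ii(s+s')c_i}$ in the rank-one case.

On basis elements of $\cM_{01}$ and $\cM_{12}$ we have $\widetilde{M_1M_2}=\widetilde M_1\widetilde M_2+O(\kappa^D)$. This is exact if either factor is diagonal. Otherwise the only change is from the scalar $m\avg{e_{s'}e_s/Q}$ to $m\avg{e_{s'}e_s}$.

Since $P_0$ changes these trigonometric polynomials by $O(a^2)$, equation \eqref{eq:rec} becomes
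$$\widetilde M=\hat\nu(K_1)^3\hat\nu(K_2)^3\big\{(P_{c_1}\widetilde M_1)(P_{c_2}\widetilde M_2)+\mathrm{Err}\big\}.$$
Here $\mathrm{Err}$ is a bilinear form in the coefficients of $M_1$ and $M_2$, holomorphic in $(K_1,K_2)$ and of size $O(q)$. Let $\nu_3=\nu*\nu*\nu$ and
$$G(y)=\iint\nu_3(\xi_1)\nu_3(\xi_2)\,\bar p_1(y_1-\xi_1\one)\,\bar p_2(y_2-\xi_2\one)\,d\xi_1d\xi_2 ,$$
where $y=(y_1,y_2)$. By (F2) and \eqref{eq:coef}, the error contributes $O(q)G(y)$. As in Lemma~\ref{lem:kernels}, each $\hat\nu(K_1)\hat\nu(K_2)P_{c_i}$ is the transform of a Markov kernel. Therefore
\begin{equation}
\label{eq:main}
\tilde p(y;\omega)=\E\big[\tilde p_1(y_1-\xi_1\one;\omega^1)\ \tilde p_2(y_2-\xi_2\one;\omega^2)\big]+O(q)\,G(y),
\end{equation}
for some law of $(\omega^1,\omega^2,\xi_1,\xi_2)$ under which the shifts have law $\nu_3\otimes\nu_3$.

\emph{Induction.} Call a positive matrix \emph{$\Gamma$-balanced} if any two entries in a common row or column have ratio at most $\Gamma$. By \eqref{eq:close} and the form of $R$, a leaf with a switch has a $\Gamma_0$-balanced $\tilde p$, with $\Gamma_0=2+O(\kappa)$.

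Suppose that at level $\ell$ every block with a switch has a $\Gamma_\ell$-balanced $\tilde p$, where $\Gamma_\ell\le3$. By \eqref{eq:close}, all its entries are at least $\bar p/(10m^2)$. For a block without switches, $\tilde p$ is a scalar multiple of $I$, and the scalar is at least $\bar p/(2m)$. Products of $\Gamma_\ell$-balanced matrices with each other or with positive multiples of $I$ are $\Gamma_\ell$-balanced, and so are their averages.

If a block of level $\ell+1$ contains a switch, the expectation in \eqref{eq:main} is thus $\Gamma_\ell$-balanced, and its entries are at least a constant times $G(y)$. Hence we may take $\Gamma_{\ell+1}=\Gamma_\ell(1+O(q))$. This gives
$$\Gamma_\ell\le(2+O(\kappa))\,e^{O(\lambda)}\le3\qquad\text{for all }\ell\le L,$$
which closes the induction. Finally, \eqref{eq:close} and the lower bound on the entries show that $p$ is $4$-balanced.
\end{proof}

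\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
It suffices to consider a deterministic learner in the thread game. Fix $t$, and modify the learner so that it never switches after round $t$. Its set of switches is a causal function of the observations $y$. The joint density of $y$ and $X_t=x'$ is therefore $\frac1m\sum_xp(y;\omega)_{xx'}$, computed with that set. Lemma~\ref{lem:ratio} gives $\Prob(X_t=x')\ge1/(4m)$ for every $x'$. Since $m$ is even, at least half of the threads have $\sin\omega_x\le0$. Hence
\begin{equation}
\label{eq:gap}
\E[\sin\omega_{x^*}-\sin\omega_{X_t}]\ge\tfrac18\cos(\pi/m)\ge\tfrac19 .
\end{equation}

Let $\omega^{(t)}$ be the state of leaf $t$, and let $w_t$ be the total shift added to it. Given these, the values drawn at the leaf are independent of $X_t$. In \eqref{eq:U} we now have $\tau=4\ii\kappa\gamma_0K_*$, so
$$\E\big[\sin(K_*v_t(x))\mid\omega^{(t)},w_t\big]=\hat\nu(K_*)\Big\{\sin(K_*w_t)+4\kappa\gamma_0K_*\big(\cos(K_*w_t)\sin\omega^{(t)}_x+O(\kappa+a)\big)\Big\}.$$
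The shift $w_t$ is a sum of $3L$ independent variables with density $\nu$. Thus $\E|\cos(K_*w_t)-1|=O(LK_*^2)=O(\lambda^2)$. The state $\omega^{(t)}$ arises from $\omega$ through $2L$ transitions, each a fair step $\pm a$ or, with probability $q$, a jump. Thus
$$\E\max_x|\sin\omega_x^{(t)}-\sin\omega_x|\le4Lq+a\sqrt{2L}=O(\lambda).$$
Combining these estimates with \eqref{eq:gap} and $\hat\nu(K_*)\ge1/2$,
$$\E\big[\sin(K_*v_t(x^*))-\sin(K_*v_t(X_t))\big]\ge2\kappa\gamma_0K_*\big(\tfrac19-O(\lambda+\kappa)\big)\ge\tfrac19\lambda^{3+2/D}L^{-1-1/D}.$$
Sum over the $2^L\ge T/2$ rounds and apply Lemma~\ref{lem:embed}, noting that $2m=48D+16$.
\end{proof}

The remaining proofs use the notation of Section~\ref{sec:upper}.

\begin{lemma}
\label{lem:fluct}
Let $\bar r_1,\dots,\bar r_M\in[0,1]$. Let $\zeta_t\in[-1,1]$ be independent mean-zero variables, independent of $\Lambda$. For $H<s\le M-H$, put
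$$\Xi_s=\max_{1\le j\le j'\le H}\bigg|\sum_{u=j}^{j'}\frac1u\Big(\frac{F_{s-u}}{p_u}(\bar r_{s-u}+\zeta_{s-u})-\bar r_{s+u}\Big)\bigg| .$$
Then $\sum_s\E[F_s\Xi_s]\le C_0M$ for an absolute constant $C_0$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fluct}}]
At the cost of a factor $2$, take $j=1$. Split the bracket as
$$(\bar r_{s-u}-\bar r_{s+u})+\frac{F_{s-u}}{p_u}\zeta_{s-u}+\Big(\frac{F_{s-u}}{p_u}-1\Big)\bar r_{s-u}.$$
The maximal discrete Hilbert transform is bounded on $\ell_2(\mathbb Z)$ \citep{HMW73}:
$$\sum_s\sup_j\Big|\sum_{u=1}^j\frac{f_{s-u}-f_{s+u}}u\Big|^2\le C\sum_sf_s^2 .$$
By Cauchy--Schwarz, the first part contributes $O(M)$ in total. Given $\Lambda$, Doob's inequality bounds the second part by $O(1)$ for each $s$, since $\sum u^{-2}<\infty$.

For the third part, condition on $F_s=1$ and put $Z_u=F_{s-u}$. Independence of the lengths gives
$$\Prob(Z_{u_1}=\dots=Z_{u_i}=1)=p_{u_1}p_{u_2-u_1}\cdots p_{u_i-u_{i-1}}\qquad(0<u_1<\dots<u_i\le H),$$
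so $Z$ is a renewal process. For $1\le j\le u\le H$ we have $0\le p_{u-j}/p_u-1\le\frac43\rho\sum_{i=u-j+1}^u1/i$. The double sum $\sum_{u\ge j}\frac1u\sum_{i=u-j+1}^u\frac1i$ is at most $4$, as the ranges $u<2j$ and $u\ge2j$ each contribute at most $2$. Hence
\begin{equation}
\label{eq:renewal}
\sum_{u=j}^H\frac1u\Big(\frac{p_{u-j}}{p_u}-1\Big)\le6\rho .
\end{equation}
Let $G_j=\sum_{u\le j}(Z_u/p_u-1)\bar r_{s-u}/u$. Since $\mathrm{Cov}(Z_j/p_j,Z_u/p_u)=p_{u-j}/p_u-1$, inequality \eqref{eq:renewal} gives $\E G_H^2\le12\rho h=3$.

Consider the martingale $N_j=\E[G_H\mid Z_1,\dots,Z_j]$. Whenever $Z_j=1$ or $j\in\{0,H\}$, we have $|N_j-G_j|\le6\rho\le2$ by \eqref{eq:renewal}. Between consecutive such indices $j<j'$, we have $G_{j'}-1\le G_u\le G_j$. Therefore $\max_j|G_j|\le\max_j|N_j|+3$, and Doob's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:improve}}]
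Fix the rewards and a comparator, with average reward $\bar r_t$ in slot $t$. Let $Y_t$ be the average reward that a fresh copy of the given algorithm would earn in that slot. The $Y_t$ are independent, and
$$Y_t+\epsilon=\bar r_t+\sigma_t+\zeta_t,\qquad \zeta_t=Y_t-\E Y_t,$$
where the surplus $\sigma_t\ge0$ is deterministic. Put $\Sigma=\sum_t\sigma_t$. Whether slot $t$ belongs to an attempt is independent of $Y_t$, and the slot is free with probability at least $3/4$. The regret $\mathrm{Reg}$, measured in units of $B$, thus satisfies
\begin{equation}
\label{eq:account}
\epsilon M-\mathrm{Reg}\ \ge\ \tfrac34\Sigma+\E\sum_{t\text{ in attempts}}(y_t-\bar r_t+\epsilon).
\end{equation}

For a free slot $s\in(H,M-H]$, consider the excursion that would take place if $\Lambda_s$ were $H$. Suppose its attempts occupy $n_s$ slots, with rewards $\tilde y_1,\tilde y_2,\dots$. These variables and $F_s$ are independent of $\Lambda_s$, and the actual excursion consists of the first $\Lambda_s$ slots of this one. Its contribution to \eqref{eq:account} is therefore
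$$\rho\,\E\Big[F_s\sum_{u\le n_s}\frac{\tilde y_u-\bar r_{s+u}+\epsilon}u\Big].$$
Since $b_u\le3$, each attempt has $\sum(b_u-\tilde y_u)/u\le4C_0+4$. The definition of $b_u$ and $\sigma_t\ge0$ then give
\begin{equation}
\label{eq:excursion}
\sum_{u\le n_s}\frac{\tilde y_u-\bar r_{s+u}+\epsilon}u\ \ge\ \frac{\epsilon h}2\,\one\{n_s=H\}-(4C_0+4)W-\Xi_s .
\end{equation}

Call $s$ \emph{calm} if $\sum_{u\le j}\sigma_{s-u}\le j\epsilon/4$ for all $j\le H$. At most $4\Sigma/\epsilon$ slots are not calm. To see this, take the largest such $s$ and a violating $j$, remove $s-j+1,\dots,s$, and repeat; the violating windows so chosen are disjoint.

For calm $s$, the partial sums $\sum_{u\le j}(2\sigma_{s-u}-\epsilon/2)$ lie in $[-j\epsilon/2,0]$. Summation by parts gives $\sum_{u=j}^{j'}(2\sigma_{s-u}-\epsilon/2)/u\le\epsilon/2$, and hence
$$\sum_{u=j}^{j'}\frac{b_u-\bar r_{s+u}}u\le\Xi_s+\frac12 .$$
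So if $s$ is free and calm and $\Xi_s\le4C_0$, an attempt that guesses the comparator and its state correctly is never abandoned. In that case $n_s=H$ with conditional probability at least $1-(1-1/W)^W\ge1/2$. By Lemma~\ref{lem:fluct} and Markov's inequality, the expected number of such $s$ is at least
$$\tfrac34(M-2H)-4\Sigma/\epsilon-M/4\ \ge\ M/4-4\Sigma/\epsilon .$$
Substituting \eqref{eq:excursion} into \eqref{eq:account} and using $\rho h=1/4$,
$$\epsilon M-\mathrm{Reg}\ \ge\ \frac34\Sigma+\frac\epsilon{16}\Big(\frac M4-\frac{4\Sigma}\epsilon\Big)-O(\rho WM)\ \ge\ \frac{\epsilon M}{64}-O\Big(\frac{WM}{\log M}\Big).$$
This is the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
We show by induction on $T$ that $CW/\log T$ is attainable at horizon $T$. The value $1$ is always attainable, which covers bounded $T$ if $C$ is large. For large $T$, let $M=\lceil T^{1/200}\rceil$ and $B=\lfloor T/M\rfloor\ge T^{127/128}$. Apply Lemma~\ref{lem:improve} with $\epsilon=\min\{1,CW/\log B\}$, and play arbitrarily on the remaining rounds, of which there are fewer than $M\le T/\log T$. The regret per round is at most
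$$\Big(\frac{63}{64}\cdot\frac{128}{127}\,C+200C_1+1\Big)\frac{W}{\log T}\ \le\ \frac{CW}{\log T},$$
provided $C\ge127(200C_1+1)$.
\end{proof}

\end{document}
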